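\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Convergence Proof for Distributionally Robust\\ Optimization over Density Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A confidence band for an unknown density can serve as the ambiguity set of a distributionally robust program. The main theorem of Chen, Lin and Xu states that, for the Hengartner--Stark band of a unimodal density, the robust objective and its optimal value converge in probability to those of the underlying stochastic program. We derive this convergence from one counting inequality for the lower edge of the band, the Glivenko--Cantelli theorem and dominated convergence. The proof uses no estimate for the spacings of the sample. It also removes the H\"older assumption and gives almost sure convergence. We make explicit two conditions that are tacit in the original theorem: the band must be suitably tuned, and the ambiguity set must be nonempty. Neither can simply be omitted. The same approach proves the companion theorem for kernel bands.
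\end{abstract}

\section{Introduction}

In a \emph{stochastic program}, a decision $x\in\X\subseteq\RR^n$ is made before a random vector $\xi$ is observed, and a cost $f(x,\xi)$ is then paid. If $\xi$ has density $p^*$ and support $\Xi\subseteq\RR^m$, the least expected cost is
\begin{equation}\label{eq:sp}
v^*:=\inf_{x\in\X}\int_\Xi f(x,\xi)p^*(\xi)\,d\xi .
\end{equation}
Often $p^*$ is known only through $N$ observations. \emph{Distributionally robust optimization} (DRO) turns them into an \emph{ambiguity set} $\D_N$ of plausible densities and computes
\begin{equation}\label{eq:dro}
v_N:=\inf_{x\in\X}\sup_{p\in\D_N}\int_\Xi f(x,\xi)p(\xi)\,d\xi .
\end{equation}

Chen, Lin and Xu \cite{CLX} let $\D_N$ consist of the densities between the two edges $l_N$ and $u_N$ of a confidence band. Their main result \cite[Theorem~2]{CLX} concerns the band of Hengartner and Stark \cite{HS} for a unimodal density.\footnote{Statement numbers and all comments on \cite{CLX} refer to the arXiv version. We have not examined the text of the journal version.} It says that the objective of \eqref{eq:dro} converges in probability to that of \eqref{eq:sp}, uniformly in $x$, and hence that $v_N\to v^*$. Their proof bounds the width $u_N-l_N$ in terms of neighboring spacings of the sample. It controls this bound on a level set $\{p^*>\delta\}$ through H\"older continuity and two probabilistic estimates imported from \cite{HS}, and treats the rest of the support separately. We know of no other proof.

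In this paper, we show that the width need not be estimated. All densities have the same total mass, so it is enough that $\liminf_N l_N\ge p^*$ almost everywhere. The band is the envelope of unimodal densities that put mass at least $c^-\approx K/N$ on each block of $K$ consecutive observations. For $\xi$ to the right of the mode, we count the blocks in an interval of \emph{fixed} length $h$ and obtain
\[
h\,l_N(\xi)\ \ge\ c^-\left(\frac{\#\{\text{observations in }(\xi,\xi+h)\}}{K}-3\right).
\]
Letting $N\to\infty$ and then $h\to0$ completes the argument. Individual spacings never appear, and smoothness plays no role.

Two points about the statement need care. First, \cite[Theorem~2]{CLX} does not say how the band is tuned, although its proof depends on the tuning. We state a condition that is implied by the ones used there. Second, \cite{CLX} treats $\D_N$ as nonempty; see Assumption~3(b) there and the comment after it. At a fixed significance level this can fail with probability bounded away from zero, and then the unconditional statement is false. We prove the theorem conditionally on $\D_N\ne\emptyset$, and unconditionally whenever $\PP(\D_N=\emptyset)\to0$, which is necessary.

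Section~\ref{sec:dro} reduces the problem to the lower edge of the band. Section~\ref{sec:sets} states the convergence theorems, whose proofs are in the Appendix. Proposition~\ref{prop:reduce} and the first proof in the Appendix form the whole proof of the main theorem. Section~\ref{sec:hyp}, on which that proof does not depend, justifies the two points above.

\subsection{Literature review}

The ingredients of our argument are classical, and they come from several lines of work.
\begin{itemize}
\item \emph{Shape-restricted bands.} The band studied here, and its analysis under local smoothness, are due to Hengartner and Stark \cite{HS}. Bounding a monotone density by its average over an adjacent interval is the basic step both there and in \cite{CLX}. Related confidence sets appear in \cite{Duembgen,Walther}.

\item \emph{Convergence of densities.} The passage from a one-sided pointwise bound to $L^1$ convergence is Scheff\'e's argument \cite{Scheffe}, a standard tool in density estimation \cite{DG}. Our order of limits is the one used to show that convergence of convex functions carries over to their derivatives \cite[Section~24]{Rockafellar}.

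\item \emph{Band models.} Density bands were introduced in robust testing by Kassam \cite{Kassam}. They are known to be constrained contamination models whose contamination level is determined by the lower edge \cite{FZ}. Proposition~\ref{prop:reduce} rests on the same observation.

\item \emph{Consistency of DRO.} Convergence of optimal values has been deduced from convergence of ambiguity sets in many settings; see, e.g., \cite{BGK,EK,SunXu}.
\end{itemize}
Our contribution is to combine the first two items with a count of blocks, which replaces all of the local analysis in \cite{CLX}.

\subsection{Notation and terminology}

The observations are the first $N$ terms of an i.i.d.\ sequence $\hat\xi^1,\hat\xi^2,\dots$ with law $P^*$ and density $p^*$, which vanishes outside $\Xi$. Their empirical distribution is $\widehat P_N$. We write $|A|$ for the Lebesgue measure of a set $A$, $\mathbb I_A$ for its indicator, and $z_+=\max\{z,0\}$. We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. As in \cite{CLX}, the cost is bounded throughout:
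\[
\bar f:=\sup_{x\in\X,\ \xi\in\Xi}|f(x,\xi)|<\infty .
\]
If an event involving a supremum is not measurable, a lower bound on its probability refers to inner probability.

\section{Distributionally Robust Optimization over a Band}\label{sec:dro}

Given data-dependent functions $l_N$ and $u_N$, the ambiguity set is
\begin{equation}\label{eq:set}
\D_N:=\Big\{p\ge0\ \Big|\ l_N\le p\le u_N\text{ on }\Xi,\ \int_\Xi p=1\Big\}.
\end{equation}
We compare the uniform error of the robust objective with the shortfall of the lower edge:
\[
R_N:=\sup_{x\in\X}\left|\int_\Xi f(x,\xi)p^*(\xi)\,d\xi-\sup_{p\in\D_N}\int_\Xi f(x,\xi)p(\xi)\,d\xi\right|,
\qquad
W_N:=\int_\Xi(p^*-l_N)_+ .
\]
The following bound holds whether or not the band covers $p^*$.

\begin{proposition}\label{prop:reduce}
If $\D_N\neq\emptyset$, then $|v_N-v^*|\le R_N\le2\bar f\,W_N$.
\end{proposition}

\begin{proof}
Let $p\in\D_N$. Since $p^*-p$ has integral zero over $\Xi$, and $p\ge l_N$ there,
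\[
\int_\Xi|p^*-p|=2\int_\Xi(p^*-p)_+\le2W_N .
\]
So for every $x$ the expected costs under $p$ and $p^*$ differ by at most $2\bar fW_N$. Taking the supremum over $p$ gives the second inequality. The first holds because the infima of two functions differ by at most their uniform distance.
\end{proof}

\section{Convergence for Data-Driven Ambiguity Sets}\label{sec:sets}

We now apply Proposition~\ref{prop:reduce} to the two bands used in \cite{CLX}, at a significance level $\alpha\in(0,1)$.

\subsection{Shape-restricted confidence bands}

Here $m=1$, and we work under the shape assumptions of \cite{CLX}.

\begin{assumption}[On the density]\label{ass:shape}
There are known finite constants $a<b$, $\mu\in[a,b]$ and $U$ such that:
\begin{itemize}
\item[A1.] $\Xi$ is a subinterval of $[a,b]$.
\item[A2.] $p^*$ is nondecreasing on $[a,\mu]$ and nonincreasing on $[\mu,b]$.
\item[A3.] $p^*\le U$.
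\end{itemize}
\end{assumption}

Let $\hat\xi_{(1)}<\dots<\hat\xi_{(N)}$ be the ordered sample. For a group size $0<K<N$, put $M=\lceil N/K\rceil$ and $k_i=(i-1)K+1$ for $1\le i\le\lfloor N/K\rfloor$. If $K$ does not divide $N$, also put $k_M=N$. We call the points $\hat\xi_{(k_i)}$ \emph{knots} and the intervals
\[
I_i:=[\hat\xi_{(k_{i-1})},\hat\xi_{(k_i)}],\qquad i=2,\dots,M,
\]
\emph{blocks}. The joint law of the masses $\Delta_i:=P^*(I_i)$ does not depend on $p^*$. One chooses constants $0\le c^-\le c^+$, depending on $N$, such that
\begin{equation}\label{eq:cover}
\PP\big(c^-\le\Delta_i\le c^+\text{ for all }i\big)\ge1-\alpha .
\end{equation}
Let $\Q_N$ be the class of densities $q$ on $\RR$ that vanish outside $[a,b]$, satisfy A2 and A3 in place of $p^*$, and have $c^-\le\int_{I_i}q\le c^+$ for all $i$. The band is
\begin{equation}\label{eq:band}
l_N(\xi):=\inf_{q\in\Q_N}q(\xi),\qquad u_N(\xi):=\sup_{q\in\Q_N}q(\xi).
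\end{equation}
In \cite{CLX}, the extrema are taken over step functions that jump only at the knots and at $a,b,\mu,\xi$, so that they are values of linear programs. Averaging $q$ between consecutive points of this list shows that the two definitions agree on $(a,b)\setminus\{\mu\}$. On the event in \eqref{eq:cover} we have $p^*\in\Q_N$, and therefore
\begin{equation}\label{eq:nonempty}
\PP(\D_N\ne\emptyset)\ge1-\alpha .
\end{equation}

Condition \eqref{eq:cover} alone cannot give convergence, since it allows $c^-=0$ and $c^+=1$, for which the band ignores the data. We use the following part of the tuning in \cite{CLX}; see Section~\ref{sec:tuning}.

\begin{assumption}[On the tuning]\label{ass:tune}
As $N\to\infty$, $K/N\to0$ and $Nc^-/K\to1$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:shape} and~\ref{ass:tune}, the band \eqref{eq:band} satisfies $W_N\to0$ almost surely. Hence, almost surely, $R_N\to0$ and $v_N\to v^*$ along the indices $N$ with $\D_N\ne\emptyset$. Moreover, given $\epsilon>0$ and $\theta\in(0,1)$, all sufficiently large $N$ satisfy
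\begin{equation}\label{eq:main}
\PP\big(R_N\le\epsilon\ \big|\ \D_N\ne\emptyset\big)\ge1-\theta
\quad\text{and}\quad
\PP\big(|v_N-v^*|\le\epsilon\ \big|\ \D_N\ne\emptyset\big)\ge1-\theta .
\end{equation}
The last assertion holds without the conditioning if and only if $\PP(\D_N=\emptyset)\to0$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

Unlike \cite[Theorem~2]{CLX}, Theorem~\ref{thm:main} allows $p^*$ to be discontinuous. Its proof does not use the finiteness of $a$, $b$ or $U$ either.

\subsection{Kernel-density-estimation confidence bands}

Now let $m$ be arbitrary. For a kernel $\KK$ and a bandwidth $h=h_N>0$, the second band of \cite{CLX} is
\begin{equation}\label{eq:kde}
l_N=(\widehat p_h-\delta)_+,\qquad u_N=\widehat p_h+\delta,
\end{equation}
where
\[
\widehat p_h(\xi)=\frac1{Nh^m}\sum_{i=1}^N\KK\Big(\frac{\xi-\hat\xi^i}{h}\Big),
\qquad
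\delta=C_1h^\rho+C_2\sqrt{\frac{\log(N/\alpha)}{Nh^m}} .
\]
In \cite{CLX}, the constants $C_1$ and $C_2$ come from a uniform deviation bound of Jiang \cite{Jiang}. We do not need that bound, and they may be any positive constants.

\begin{assumption}[For the kernel band]\label{ass:kde}
There are $U,C,\rho>0$ such that:
\begin{itemize}
\item[B1.] $p^*\le U$, and $|p^*(\xi)-p^*(\xi')|\le C\|\xi-\xi'\|_2^\rho$ for all $\xi,\xi'\in\RR^m$.
\item[B2.] $\KK$ is a bounded probability density with $\int\|z\|_2^\rho\,\KK(z)\,dz<\infty$.
\item[B3.] $\delta\to0$ as $N\to\infty$.
\end{itemize}
\end{assumption}

B1 and B2 follow from the hypotheses of \cite[Theorem~4]{CLX}. B3 is used in its proof, and holds for the bandwidth $h=(\log(N/\alpha)/N)^{1/(2\rho+m)}$ considered there. For this band no conditioning is needed.

\begin{theorem}\label{thm:kde}
Let Assumption~\ref{ass:kde} hold and let $\D_N$ be built from \eqref{eq:kde}. Given $\epsilon>0$ and $\theta\in(0,1)$, all sufficiently large $N$ satisfy $\PP(R_N\le\epsilon)\ge1-\theta$ and $\PP(|v_N-v^*|\le\epsilon)\ge1-\theta$.
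\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:kde}.
\end{proof}

\section{The Hypotheses of the Main Theorem}\label{sec:hyp}

In this section, we check that Theorem~\ref{thm:main} loses nothing relative to \cite[Theorem~2]{CLX}. We use the standard facts that the spacings of $N$ uniform order statistics are exchangeable, and that a sum of $K$ of them is distributed as the $K$th order statistic, that is, as $\mathrm{Beta}(K,N+1-K)$. Each $\Delta_i$ is a sum of $k_i-k_{i-1}$ such spacings. This number is $K$, except that it may be larger for $i=M$.

\subsection{Choice of the tuning constants}\label{sec:tuning}

The proof in \cite{CLX} already requires Assumption~\ref{ass:tune}. Its final error term is a positive combination of $(K/N)^\rho$, where $\rho$ is the H\"older exponent, and $\sqrt{\log(N/K)/K}$. This tends to zero exactly when
\begin{equation}\label{eq:K}
K/N\to0\quad\text{and}\quad K/\log N\to\infty,
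\end{equation}
as is the case for the group size $K\asymp(N^{2\rho}\log N)^{1/(1+2\rho)}$ of \cite[Proposition~2]{CLX}. That proof also takes the constants to satisfy $c^+/\Delta_j-c^-/\Delta_{j+1}\to0$ in probability. On the event in \eqref{eq:cover} we have $c^-/\Delta_3\le1\le c^+/\Delta_2$, so $c^-/\Delta_3=1-o(1)$ with probability bounded away from zero. By Chebyshev's inequality, $N\Delta_3/K\to1$ in probability. Since $c^-$ is not random, it follows that $Nc^-/K\to1$.

Assumption~\ref{ass:tune} can also be verified directly. It holds as soon as an amount $1/N$ of the error probability $\alpha$ is spent on the lower constraint. This includes the equal-tailed choice $\PP(\min_i\Delta_i<c^-)=\alpha/2$.

\begin{proposition}\label{prop:tune}
Assume \eqref{eq:K}, and put $\eta=2\sqrt{(\log N)/K}$ and $\gamma_N=(1-\eta)K/N$. For large $N$,
\[
\PP\big(\min\nolimits_i\Delta_i<\gamma_N\big)<1/N .
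\]
Consequently, Assumption~\ref{ass:tune} holds for all constants that satisfy \eqref{eq:cover} and $\PP(\min_i\Delta_i<c^-)\ge1/N$.
\end{proposition}

\begin{proof}
Take $N$ so large that $\eta<1$ and $K>1$, and let $B$ be binomial with parameters $N$ and $\gamma_N$. By Markov's inequality,
\[
\PP(\Delta_i<\gamma_N)\le\PP(B\ge K)\le\EE(1-\eta)^{K-B}=(1-\eta)^K\Big(1+\frac{\eta K}N\Big)^N\le e^{-K\eta^2/2}=N^{-2}.
\]
There are fewer than $N$ blocks, which gives the first claim. For the second, the first claim forces $c^-\ge\gamma_N$, while \eqref{eq:cover} and $\sum_i\Delta_i\le1$ force $c^-\le1/(M-1)$. Both bounds are $(1+o(1))K/N$.
\end{proof}

\subsection{Empty ambiguity sets}

By \eqref{eq:nonempty}, the conditioning in \eqref{eq:main} can be dropped whenever $\theta>\alpha$. It can be dropped for every $\theta$ if $\alpha=\alpha_N\to0$, since the proof that $W_N\to0$ does not involve $\alpha$. For fixed $\alpha$ it cannot be dropped in general, even when $p^*$ is Lipschitz on $\RR$.

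\begin{proposition}\label{prop:empty}
Let $p^*(\xi)=\frac19\min\{1,\xi,10-\xi\}$ on $[a,b]=[0,10]$, with $\mu=5$ and $U=\frac19$. Assume \eqref{eq:K} and $\PP(\min_i\Delta_i<c^-)=\alpha/2$. Then $\liminf_N\PP(\D_N=\emptyset)\ge\alpha/4$.
\end{proposition}

\begin{proof}
Let $\Delta_i'\le\Delta_i$ be the sum of the first $K$ spacings that make up $\Delta_i$. These variables are exchangeable, and $\Delta'_i=\Delta_i$ for $i<M$. Let $G$ consist of the middle $\lceil(M-1)/2\rceil$ block indices. Two sets of this size cover all the indices, so for large $N$,
\[
\alpha/2\le\PP\big(\min\nolimits_i\Delta_i'<c^-\big)\le2\,\PP\big(\min\nolimits_{i\in G}\Delta_i<c^-\big).
\]
The blocks indexed by $G$ run between sample quantiles whose orders tend to $1/4$ and $3/4$. With probability tending to one they therefore lie in $[1,9]$, where $p^*=U$. If such a block has $\Delta_i<c^-$, then every $q\le U$ has $\int_{I_i}q\le\Delta_i<c^-$. In that case $\Q_N$ and $\D_N$ are empty.
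\end{proof}

The unconditional statement is restored if the constraints are relaxed on the samples that produce an empty set.

\begin{corollary}\label{cor:repair}
Let Assumptions~\ref{ass:shape} and~\ref{ass:tune} and condition \eqref{eq:K} hold. Whenever $\D_N$ is empty, replace it by the set $\D_N'$ built with $(\gamma_N,1)$ in place of $(c^-,c^+)$. Then, for every $\epsilon>0$ and $\theta\in(0,1)$, both bounds in \eqref{eq:main} hold without conditioning for all large $N$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:tune}, for large $N$ the pair $(\gamma_N,1)$ satisfies \eqref{eq:cover}, and $\PP(\D_N'=\emptyset)<1/N$. Theorem~\ref{thm:main} applies to both bands. If $W_N'$ is the shortfall of the second, each error exceeds $\epsilon$ with probability at most $\PP(2\bar fW_N>\epsilon)+\PP(2\bar fW_N'>\epsilon)+1/N$, which tends to zero.
\end{proof}

\section{Conclusions}

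A robust program over a nonempty density band is consistent as soon as the lower edge of the band asymptotically reaches the true density. For the shape-restricted band this follows by counting blocks in fixed intervals, and for the kernel band it follows from a pointwise bound on bias and variance. Like the convergence theorems of \cite{CLX}, ours assert no rate. Rates for the width of the shape-restricted band under smoothness conditions are given in \cite{HS}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

An interval that contains $S$ observations contains at least $S/K-3$ blocks. Indeed, the ranks of these observations are consecutive, so at least $\lfloor S/K\rfloor$ of them are congruent to $1$ modulo $K$. All but at most one of the latter are ranks of knots, and they enclose at least $\lfloor S/K\rfloor-2$ blocks.

By the Glivenko--Cantelli theorem, almost surely $\widehat P_N(J)\to P^*(J)$ for all intervals $J$. Fix such a sample sequence. Let $\xi>\mu$, $h>0$ and $J=(\xi,\xi+h)$. Every $q\in\Q_N$ is nonincreasing on $[\xi,\infty)$ and has mass at least $c^-$ on each block, so
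\begin{equation}\label{eq:key}
h\,q(\xi)\ \ge\ \int_Jq\ \ge\ c^-\Big(\frac{N\widehat P_N(J)}{K}-3\Big).
\end{equation}
The right-hand side does not depend on $q$, and by Assumption~\ref{ass:tune} it tends to $P^*(J)\ge h\,p^*(\xi+h)$. Hence $\liminf_Nl_N(\xi)\ge p^*(\xi+h)$. For $\xi<\mu$, the interval $J=(\xi-h,\xi)$ gives $\liminf_Nl_N(\xi)\ge p^*(\xi-h)$ in the same way.

Letting $h\downarrow0$, we get $(p^*(\xi)-l_N(\xi))_+\to0$ at every continuity point $\xi\ne\mu$ of $p^*$. By A2, this excludes only countably many points. Since $(p^*-l_N)_+\le p^*$, dominated convergence gives $W_N\to0$.

The remaining claims follow from Proposition~\ref{prop:reduce}. It gives the almost sure statement, and also
\[
\PP(R_N>\epsilon,\ \D_N\ne\emptyset)\le\PP(2\bar fW_N>\epsilon)\to0 ,
\]
with the same bound for $|v_N-v^*|$. Dividing by $\PP(\D_N\ne\emptyset)\ge1-\alpha$ proves \eqref{eq:main}. Both errors are infinite when $\D_N=\emptyset$, so each exceeds $\epsilon$ with probability $\PP(\D_N=\emptyset)+o(1)$. This proves the last assertion. \qed

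\begin{remark}
The condition $Nc^-/K\to1$ may be replaced by $Nc^+/K\to1$, which is useful if $c^-$ is calibrated to a short final group. Let $\xi\ne\mu$ be interior to $\Xi$, and let $J$ be an interval of small length $h$ running from $\xi$ toward $\mu$. For large $N$, it lies between the extreme knots and is covered by at most $N\widehat P_N(J)/K+3$ blocks. Hence $h\,u_N(\xi)\le c^+(N\widehat P_N(J)/K+3)$, and as before $\limsup_Nu_N\le p^*$ almost everywhere on $\Xi$. The proof of Proposition~\ref{prop:reduce} works equally with $\int_\Xi(u_N-p^*)_+$ in place of $W_N$. This integral tends to zero because $u_N\le U$ and $|\Xi|<\infty$, so the conclusions about $R_N$ and $v_N$ are unchanged.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:kde}}\label{app:kde}

By B3, $h\to0$ and $Nh^m\to\infty$. At each $\xi$, the estimator $\widehat p_h(\xi)$ has absolute bias at most $Ch^\rho\int\|z\|_2^\rho\,\KK(z)\,dz$ and variance at most $U\|\KK\|_\infty/(Nh^m)$. Therefore
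\[
\EE\big(p^*(\xi)-l_N(\xi)\big)_+\le\delta+\EE|\widehat p_h(\xi)-p^*(\xi)|\to0 .
\]
The left-hand side is at most $p^*(\xi)$, so Fubini's theorem and dominated convergence give $\EE W_N\to0$. By Proposition~\ref{prop:reduce}, it remains to show that $\PP(\D_N=\emptyset)\to0$.

Let $T_N=\int_{\RR^m\setminus\Xi}\widehat p_h$. If $T_N\le\delta|\Xi|$, choose $A\subseteq\Xi$ with $|A|=T_N/\delta$. Then $\widehat p_h\mathbb I_\Xi+\delta\,\mathbb I_A\in\D_N$. This settles the case $|\Xi|=\infty$.

If $|\Xi|<\infty$, put $A_z=\{y\in\Xi\mid y+z\notin\Xi\}$. We have $|A_z|\le|\Xi|$, and $|A_z|\to0$ as $z\to0$ by continuity of translation in $L^1$. For $y\in A_z$ we have $p^*(y+z)=0$, so $p^*(y)\le C\|z\|_2^\rho$. By B2 and dominated convergence,
\[
\EE T_N=\int\KK(z)P^*(A_{hz})\,dz\le Ch^\rho\int\KK(z)\|z\|_2^\rho\,|A_{hz}|\,dz=o(h^\rho).
\]
Since $\delta\ge C_1h^\rho$, Markov's inequality gives $\PP(\D_N=\emptyset)\le\PP(T_N>\delta|\Xi|)\to0$. \qed

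\end{document}
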